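# Evolving with Gradients: Small Sexual Populations Track Natural Gradient Descent under Weak Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Machines acquire learning rules by gradient descent (GD). Animals acquired theirs by natural selection, which sees one noisy score per organism. Can the second process reproduce the first? We prove that it can in the haploid Wright–Fisher model with weak selection, $n$ unlinked two-allele genes, no mutation, and random founders with intermediate allele frequencies. For *every* bounded loss on genotypes, the population follows the trajectory of exact natural gradient descent, as measured by any fixed bounded trait. The required population size and number of generations are polynomial in the duration of the GD run, its sensitivity to perturbations, the inverse accuracy, and $\log n$. We assume neither smoothness nor additivity of the loss, and we do not impose independence between genes after the founding generation. By contrast, finding even the rough direction of one gradient can take $\Omega(n)$ evaluations. We also show that polynomial dependence on the duration and sensitivity is unavoidable for methods that use noisy evaluations. As an application, a plasticity rule with a smooth loss, encoded by shared genes of small effect, evolves along a preconditioned GD path.

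## 1 Introduction

Backpropagation obtains the gradient with respect to all the parameters of a model for the price of a few evaluations. Natural selection has no comparable mechanism. It builds a limited number of organisms, lets each one live once, and gives slightly more offspring to those that did well. The genome may have far more variable sites than the population has members. It is therefore tempting to agree with Hinton [2019] that gradients are out of evolution's reach.

The question matters for any theory that meta-learns a model of the brain by GD. Anonymous [2021] train synaptic plasticity rules in this way, and defend the procedure by showing that one generation of selection resembles one gradient step. Their calculation treats a single parameter that is a sum of equal genetic effects, with a smooth loss, no sampling noise, and independent genes. They leave open the comparison with GD when parameters share genes. Here we compare the two processes over entire runs, in a finite population, for an arbitrary genetic encoding.

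**Many Genes.** Independence of genes, known as linkage equilibrium, is usually justified by Nagylaki's [1993] theorem. That theorem fixes the number $n$ of genes and takes the population to be infinite. In a population of size $N\ll n$, the picture is quite different. Sampling alone displaces the vector of allele frequencies by about $\sqrt{n/N}$, which can dwarf the whole GD path. The population does not even perform enough evaluations to identify the direction of the gradient.

**Why Sex?** A large displacement need not affect any trait of interest. Recombination scatters sampling noise almost independently over the genes. The expected value of a trait is multilinear in the allele frequencies, and bounded multilinear functions barely respond to such noise. We show that this remains true under selection, although selection and the family tree couple all the genes together.

**Summary of Results.** We work in the model of Section 2, with selection strength $\theta$.

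1. For every bounded loss, the population average of any fixed bounded trait follows the prediction of natural GD. The expected error is at most $\theta+1/\sqrt{N\theta}$ times a polynomial in the duration of the run, its sensitivity, and $\log(nN)$ (Theorem 1).
2. The sensitivity is at most exponential in the duration (Proposition 2). At fixed duration and accuracy, polylogarithmically many organisms therefore suffice for every loss.
3. The dependence on duration and sensitivity cannot be made subpolynomial, and estimating the gradient itself can require linearly many evaluations (Proposition 3).
4. A rule encoded by shared genes of small effect, with a smooth loss, follows preconditioned GD in rule space (Theorem 4).

### 1.1 Related work

**Selection as a Gradient.** The gradient form of selection at linkage equilibrium is due to Wright [1937], its geometry to Shahshahani [1979], and its version for several traits to Lande [1979]. Chastain et al. [2014] relate it to multiplicative weights, and Gorantla et al. [2019] use it to train networks with shared genes. Livnat et al. [2014] treat arbitrary Boolean fitness functions with populations polynomial in $n$, imposing linkage equilibrium in each generation. We share their Fourier viewpoint.

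**Linkage Equilibrium.** Nagylaki [1993] and Nagylaki et al. [1999] justify the approximation for an infinite population, a fixed genome and weak selection; Neher and Shraiman [2011] survey its perturbative extensions. In general, the exact haploid dynamics can cycle and even be chaotic [arXiv:2612.27555]. For many genes, Barton et al. [2017] derive the infinitesimal model for traits that are additive or have restricted interactions. Courau et al. [2025] obtain a mean-field limit for an additive trait, starting from a diffusion with strong recombination. Caputo et al. [2024] find the mixing time of recombination without selection. We know of no earlier theorem that tracks the gradient trajectory for arbitrary interactions with $N$ polylogarithmic in $n$.

**Evolutionary Optimization.** Algorithms that explicitly maintain a product distribution follow the natural gradient in the limit of many samples [Ollivier et al., 2017]. For a mutation-based algorithm with small steps, Whitelam [2026] finds a slowdown relative to GD governed by the effective rank of the Hessian.

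**Techniques.** We borrow the idea of conditioning on the pedigree from Barton et al. [2017], and the use of ancestral contributions from Derrida et al. [2000]. Changing measure to the neutral model is standard for diffusions; see Aurell et al. [2019]. Our concentration argument uses the inequality of Finner [1992], in the spirit of read-$k$ tail bounds [Gavinsky et al., 2015], together with hypercontractivity [O'Donnell, 2014].

## 2 Training (with) a Genome

A genotype is a point $x\in\{-1,1\}^n$, and a loss is any function $L:\{-1,1\}^n\to[0,1]$. For example, $x$ may encode a plasticity table, with $L(x)$ the expected test error of a network trained by that table.

For $\mu\in[-1,1]^n$, let $\pi_\mu$ be the product distribution on genotypes with mean $\mu$. We identify a function $v$ on genotypes with its multilinear extension $v(\mu)=\mathbb E_{x\sim\pi_\mu}v(x)$. Unmarked norms of vectors and tensors are Euclidean.

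**Evolution.** Fix $N\ge2$, $0<\theta\le1/4$ and $\mu_0\in[-1/2,1/2]^n$. The founders $x_0^1,\dots,x_0^N$ are independent samples from $\pi_{\mu_0}$. Generation $t$ produces generation $t+1$ as follows.

1. Each individual $j$ independently incurs a random loss $\ell_j\in[0,1]$, whose law depends only on its genotype and whose mean is $L(x_t^j)$.
2. Each of $N$ children draws two parents independently, with replacement. Individual $j$ is drawn with probability $\omega_j\propto1-\theta\ell_j$.
3. Each gene of each child is copied from one of its two parents, chosen by an independent fair coin.

We write $m_t=\frac1N\sum_jx_t^j$ for the mean genotype.

**Gradient descent.** The comparison process is deterministic:
$$\mu_{t+1}=\mu_t+\theta f(\mu_t),\qquad f_i(\mu)=-(1-\mu_i^2)\,\partial_iL(\mu)=-\mathbb E_{\pi_\mu}[L(x)(x_i-\mu_i)].\tag{1}$$
This is natural GD for the family $\pi_\mu$. Its continuous limit is ordinary gradient flow in the variables $\arcsin\mu_i$. Since $|\partial_iL|\le1/2$, the iterates stay in $(-1,1)^n$. Bessel's inequality gives $\|f\|\le1/2$ throughout the cube.

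**Duration and sensitivity.** A run of $T$ steps has *duration* $\tau=\max(1,\theta T)$ and *sensitivity*
$$A=\max_{0\le s\le t\le T}\big\|(I+\theta Df(\mu_{t-1}))\cdots(I+\theta Df(\mu_s))\big\|_{\rm op}\ \ge1.$$
This is the largest factor by which GD itself magnifies an infinitesimal perturbation of an iterate.

## 3 Tracking Gradient Descent with a Small Population

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 2, for every $n$, every loss $L$, every trait $v:\{-1,1\}^n\to[-1,1]$ and every $t\le T$,*
$$\mathbb E\,\Big|\frac1N\sum_{j=1}^Nv(x_t^j)-v(\mu_t)\Big|\ \le\ C\big(\tau A\log(2nN)\big)^C\Big(\theta+\frac1{\sqrt{N\theta}}\Big).$$
*In particular, the law of an individual of generation $t$ is within this bound of $\pi_{\mu_t}$ in total variation.*

Taking $v=L$ shows that evolution and GD have nearly the same learning curve. Taking $v$ to be performance on another task shows that they also generalize alike.

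The terms $\theta$ and $1/\sqrt{N\theta}$ are the familiar sizes of linkage disequilibrium at two genes and of drift at one gene. Passing to $n$ genes costs only logarithmic factors. Given bounds on $\tau$ and $A$, we can take $1/\theta$, $N$ and $T$ polynomial in those bounds, the inverse accuracy and $\log n$. One bound on $A$ is always available.

**Proposition 2.** *For every $n$ and every loss, $A\le e^{3\tau}$.*

### 3.1 Analyzing the cost of a gradient

Evolution accesses the loss only through $NT$ evaluations. Two elementary lower bounds, valid for all adaptive algorithms with this kind of access, put Theorem 1 in perspective.

**Proposition 3.** *(a) Let $n$ be odd, let $g$ be uniform in $\{-1,1\}^n$, and let $L(x)=(1+\operatorname{sign}\langle g,x\rangle)/2$. An algorithm that evaluates $L$ at $k$ genotypes finds a direction within $60^\circ$ of $\nabla L(0)$ with probability at most $2^ke^{-n/8}$.*

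*(b) For all $\eta,\theta\in(0,1/4]$ there are two losses on two genes and a horizon $T$, with $\mu_0=0$ and $\tau A\le\eta^{-O(1)}$, such that sampling within total variation $1/8$ of $\pi_{\mu_T}$ for both losses requires $\Omega(\eta^{-2})$ Bernoulli evaluations.*

Thus a population can produce the organisms that GD would produce while holding far too little information to determine a gradient.

The proof of Theorem 1 has two parts. First, over a window of $O(\log(nN))$ generations, we compare evolution with neutral reproduction on a fixed pedigree, where genes are independent. The likelihood ratio can be enormous, but the neutral concentration bounds are strong enough to absorb it (Appendix A). Second, we join the windows by a martingale argument. It shows that the accumulated noise hardly changes the trait, the gradient or the Hessian. The remaining error is small in Euclidean norm and is controlled by $A$ (Appendix B).

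## 4 Plasticity Rules with Shared Genes

Suppose a rule has $d$ real coefficients, given by $Y(x)=y_0+Bx$ for a matrix $B\in\mathbb R^{d\times n}$. Every gene may affect every coefficient. Theorem 1 already applies, even when the loss is discontinuous in the coefficients. For a smooth loss and small effects, we can express its conclusion directly in rule space.

**Theorem 4.** *Let $R:\mathbb R^d\to[0,1]$ have continuous derivatives of orders one to three, each bounded by $1$ in operator norm. Let $0<\sigma\le1\le S$. Suppose that $\|B\|_{\rm op}\le\sigma$ and that each column of $B$ has norm at most $\sigma^3/(2S)$. Run evolution with $L(x)=R(Y(x))$ and $\mu_0=0$, and define*
$$y_{t+1}=y_t-\theta BB^{\mathsf T}\nabla R(y_t).$$
*Then, for an absolute constant $C$ and all $t\le S/(\theta\sigma^2)$,*
$$\mathbb E\,\frac1N\sum_j\min\{1,\|Y(x_t^j)-y_t\|\}\le Ce^S\sigma\sqrt d+C\Big(\frac{e^S\log(2nN)}{\sigma}\Big)^C\Big(\theta+\frac1{\sqrt{N\theta}}\Big).$$

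When $BB^{\mathsf T}=\sigma^2I$, the comparison process is plain GD on the rule. The duration here can be as large as $S/\sigma^2$, yet the cost is polynomial in $1/\sigma$. This uses the dependence of Theorem 1 on the actual sensitivity, since the bound of Proposition 2 would give an exponential cost.

## 5 Discussion

Within this model, GD is a faithful stand-in for natural selection, whatever the map from genes to behavior. If a stable run of natural GD of moderate duration finds a learning rule, then evolution finds rules that behave the same way, with polynomial overhead.

The theorem compares two processes and does not promise that either succeeds. A run of duration $\tau$ travels a distance of at most $\tau/2$, so a task that needs many bits of genetic information needs a long run. We have not optimized the exponent $C$, and the bounds are not intended as numerical estimates for real species.

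Several questions remain. Can the factor $\log n$ be removed? What replaces it when genes are linked on chromosomes? Do mutation and diploidy change the picture? And when GD is too sensitive to be tracked, does a small population still follow some slightly perturbed GD path?

# Supplementary Material

## A Evolution over a short window

**Conventions.** Put
$$\Lambda=\log(2nN),\qquad K=\tau A\Lambda,\qquad \varepsilon=\theta+(N\theta)^{-1/2},\qquad\delta=\theta+N^{-1/2}\le\varepsilon.$$
The letter $C$ denotes an absolute constant that may change between occurrences. We write $X\lesssim Y$ for $X\le CK^CY$, and $\tilde O(Y)$ for a quantity of norm $\lesssim Y$.

The left side of Theorem 1 is at most $2$. We may therefore assume $\varepsilon\le1/(C_0K^{C_0})$ for a large absolute constant $C_0$, chosen last. Every quantity shown below to be $\tilde O(\varepsilon)$ is then as small as we need. Moreover $N\theta\ge1$, $T\le N^2$, and
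$$T\delta^2\lesssim\varepsilon,\qquad\sqrt{(T+1)/N}\lesssim\varepsilon.\tag{2}$$

"With high probability" (w.h.p.) means with probability at least $1-e^{-c\Lambda}$, where the absolute constant $c$ can be made as large as we wish. We will intersect only polynomially many such events, with the polynomial in $nN$ independent of $c$. A variable $X$ is *$\nu$-subgaussian* if $\mathbb Ee^{\beta X}\le e^{\nu\beta^2/2}$ for all real $\beta$.

With $\bar\ell$ the average observed loss of a generation,
$$N\omega_j-1=-\frac{\theta(\ell_j-\bar\ell)}{1-\theta\bar\ell},\qquad\text{so}\quad|N\omega_j-1|\le2\theta.\tag{3}$$

### A.1 Bounded functions are smooth near the GD path

Let $J$ be the set of genes with $|\mu_{t,i}|>3/4$ for some $t\le T$. Each has moved by at least $1/4$. The vector with entries $\theta\sum_{t<T}|f_i(\mu_t)|$ has norm at most $\tau/2$, so $|J|\le4\tau^2$. Let $\Pi$ be the projection that sets the coordinates in $J$ to zero, and put
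$$\mathbb B=\{b\in[-1,1]^n:\ |b_i|\le7/8\text{ for }i\notin J\}.$$
We write $\partial_S=\prod_{i\in S}\partial_i$.

**Lemma 5.** *If $|v|\le1$ on genotypes, $0\le k\le4$ and $b\in\mathbb B$, then*
$$\sum_{S\subseteq J^c}16^{-2|S|}\,\|\partial_S\nabla^kv(b)\|^2\lesssim1.$$
*In particular, $\|\nabla^kv(b)\|\lesssim1$.*

*Proof.* For $U\subseteq J$, the function $\partial_Uv$ is bounded by $1$ on the cube. Add independent random signs, scaled by $1/8$, to the coordinates of $b$ outside $J$. Parseval's identity gives
$$\sum_{V\subseteq J^c}8^{-2|V|}(\partial_V\partial_Uv(b))^2\le1.$$
Derivatives with a repeated index vanish. Hence the sum in the lemma consists of terms $(\partial_V\partial_Uv(b))^2$ with $|U|\le k$. Each occurs at most $k!(|V|+1)^k$ times, with weight at most $16^{2k-2|V|}$, so its total weight is at most $C8^{-2|V|}$. There are at most $(|J|+1)^k\lesssim1$ choices of $U$. ∎

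### A.2 The pedigree

Fix $s\le T$ and let $W=\lceil C_1\Lambda\rceil$ for a large constant $C_1$. We have $\theta W\le1$.

- If $s\ge W$, put $s_0=s-W$ and condition on the history through the birth of generation $s_0$. The *window* consists of generations $s_0+1,\dots,s+1$.
- If $s<W$, put $s_0=0$ and do not condition. The window consists of generations $0,\dots,s+1$.

In both cases the window has at most $W+1$ generations. Let $\mathcal G$ consist of the conditioned history together with all choices of parents in the window.

Let $\mathbb P_0$ be the *neutral* law, under which parents in the window are drawn uniformly and the observed losses are ignored. Write $\mathbb E_0$ for its expectation given $\mathcal G$. Under $\mathbb P_0$ and given $\mathcal G$, different genes are independent. Define the following functions of $\mathcal G$:
$$q^j=\mathbb E_0x_s^j,\qquad q=\mathbb E_0m_s.$$
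They do not depend on the parents chosen by generation $s+1$.

For individuals $j$ and $\alpha$, let $M(j,\alpha)$ be the probability that a lineage started at $j$, stepping back by fair coins, visits $\alpha$. These numbers sum to $1$ as $\alpha$ ranges over any window generation no later than that of $j$.

**Lemma 6.** *Under the true process, the following hold w.h.p., with $\Gamma=CW\Lambda$.*

*(i) For every $\alpha$ in the window, $\sum_jM(j,\alpha)\le\Gamma$, where $j$ ranges over generation $s$ or over generation $s+1$.*

*(ii) $\|q^j-q\|_1\le1/N$ for all $j$. Consequently $\|\mathbb E_0m_{s+1}-q\|_1\le1/N$.*

*Proof.* (i) Let $Z_u$ be the sum of $M(j,\alpha)$ over generation $u$. It equals $1$ in the generation of $\alpha$. Each of the $2N$ parent choices contributes half that parent's value to $Z_{u+1}$. Since $0\le M\le1$, convexity and (3) give, for $0\le\beta\le1$,
$$\mathbb E[e^{\beta Z_{u+1}}\mid\text{past}]\le\exp\big(2(1+2\theta)(e^{\beta/2}-1)Z_u\big)\le\exp\big((1+2\theta)(1+\beta)\beta Z_u\big).$$
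Iterate backwards from $\beta=e^{-6}/W$. While the exponent is at most $1/W$, each step multiplies it by at most $e^{3/W}$. It therefore stays at most $1/W$ for $W+1$ steps. Thus $\mathbb E\exp(e^{-6}Z_u/W)\le e$, and Markov's inequality with a union bound gives (i).

(ii) If $s<W$, every $q^j$ equals $\mu_0$. Otherwise, fix a gene $i$ and let $D_u$ be the empirical variance of the values $\mathbb E_0x_{u,i}^j$ in generation $u$. A child's value is the average of the values of two independently drawn parents. Hence
$$\mathbb E[D_{u+1}\mid\text{past}]\le\tfrac12(1+2\theta)D_u\le\tfrac34D_u.$$
It follows that $\mathbb E\sum_j\|q^j-q\|^2\le nN(3/4)^W$. Markov's inequality gives the first claim when $C_1$ is large. The second holds because $\mathbb E_0m_{s+1}$ is a convex combination of the $q^j$. ∎

### A.3 Concentration within the window

**Lemma 7.** *Let a function $\phi$ with $|\phi|\le1$, a vector $a$ and a point $b$ be determined by $\mathcal G$. Fix $v$ with $|v|\le1$. Under the true process, the following hold w.h.p.*

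*(a) $\big|\frac1N\sum_j\phi(x_s^j)-\phi(m_s)\big|\lesssim\delta$.*

*(b) $\frac1N\sum_j\langle a,x_s^j-m_s\rangle^2\lesssim\|a\|^2$, and*
$$\Big|\frac1N\sum_jL(x_s^j)\langle a,x_s^j-m_s\rangle+\langle a,f(m_s)\rangle\Big|\lesssim\delta\|a\|.$$

*(c) For $s'\in\{s,s+1\}$, the vector $\Delta=m_{s'}-\mathbb E_0m_{s'}$ satisfies $\|\Delta\|_\infty\lesssim\delta$. If $b\in\mathbb B$ and $F=\nabla^kv$ with $0\le k\le3$, then*
$$\|F(b+\Pi\Delta)-F(b)\|\lesssim\delta,\qquad\|F(b+\Pi\Delta)-F(b)-DF(b)\Pi\Delta\|\lesssim\delta^2.$$

*Proof.* **Reduction to the neutral law.** The likelihood ratio of the true law to $\mathbb P_0$ is a product of at most $2N(W+1)$ factors $N\omega_j$, one per parent choice. By (3), each has conditional second moment at most $1+4\theta^2$ under $\mathbb P_0$. Cauchy–Schwarz gives, for every event $E$ concerning the window,
$$\mathbb P(E)^2\le e^{8\theta^2N(W+1)}\,\mathbb P_0(E).$$
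Let $r$ be the least even integer above $8\theta^2N(W+1)+C_2\Lambda$, with $C_2$ large. Then $r/N\lesssim\delta^2$. It suffices to fix a $\mathcal G$ satisfying Lemma 6 and show that the claims fail with conditional neutral probability at most $(nN)^{O(1)}e^{-r}$. We work under this conditional law for the rest of the proof. Put $\nu=\Gamma(W+1)$, so that $1\le\nu\lesssim1$.

**Part (a).** We use Finner's inequality. Suppose that nonnegative functions $g_\iota$ depend on subsets of a family of independent variables. Suppose also that, for each variable, the weights $p_\iota\ge0$ of the functions that read it sum to at most $1$. Then
$$\mathbb E\prod_\iota g_\iota^{p_\iota}\le\prod_\iota(\mathbb Eg_\iota)^{p_\iota}.$$

Let $\Phi$ be either of the two quantities compared in (a). It has the form
$$\Phi=\sum_\iota P(\iota)\,\phi_\iota,\qquad\phi_\iota=\phi\big(x_{s,1}^{\iota(1)},\dots,x_{s,n}^{\iota(n)}\big),$$
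where $P$ is a distribution on maps $\iota:[n]\to[N]$ with uniform marginals. For the population average, $\iota$ is a random constant map. For $\phi(m_s)$, its values are independent.

Let $\Phi_u$ be the expectation of $\Phi$ given the genotypes through generation $u\le s$. Tracing each gene backwards shows that $\Phi_u$ has the same form in generation $u$, for a distribution $P$ determined by the pedigree. Gene $i$ of individual $\alpha$ is read with probability $\frac1N\sum_jM(j,\alpha)\le\rho$, where $\rho=\Gamma/N$.

Given the earlier generations, the $Nn$ genes of generation $u$ are independent. This also holds for the founders, for whom we set $\Phi_{-1}=\mathbb E_0\Phi$. Apply Finner's inequality with $g_\iota=e^{\beta\rho\phi_\iota}$ and $p_\iota=P(\iota)/\rho$, and then apply Hoeffding's lemma to each $\phi_\iota$. This gives
$$\mathbb E_0[e^{\beta(\Phi_u-\Phi_{u-1})}\mid\text{earlier generations}]\le e^{\beta^2\rho/2}.$$
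So $\Phi-\mathbb E_0\Phi$ is $\nu/N$-subgaussian, and is $\tilde O(\delta)$ except with probability $2e^{-r}$. By independence of genes, the two expectations are $\frac1N\sum_j\phi(q^j)$ and $\phi(q)$. They differ by at most $1/N$, by Lemma 6(ii) and $|\partial_i\phi|\le1$.

**Part (b).** Assume $\|a\|=1$. Let $\chi_\alpha$ be the genotype of $\alpha$ minus the average of its parents, or minus $\mu_0$ for a founder. For $j$ in generation $s$ or $s+1$,
$$x^j-\mathbb E_0x^j=\sum_{\alpha\text{ in the window}}M(j,\alpha)\chi_\alpha.$$
The entries of the $\chi_\alpha$ are martingale differences with conditional range at most $2$. For $y\in\mathbb R^N$, Cauchy–Schwarz and Lemma 6(i) give
$$\sum_\alpha\Big(\sum_jy_jM(j,\alpha)\Big)^2\le\Gamma\sum_\alpha\sum_jy_j^2M(j,\alpha)\le\nu\|y\|^2.$$
Therefore, with $g_j=\langle a,x^j-\mathbb E_0x^j\rangle$ in either generation,
$$\langle y,g\rangle\ \text{ is }\nu\|y\|^2\text{-subgaussian for every }y.\tag{4}$$

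Now take generation $s$ and put $h(x)=\langle a,x-q\rangle$, so that $|h(x_s^j)-g_j|\le1/N$. We draw three consequences of (4), each failing with probability at most $2e^{-r}$.

First, the choice $y_j=1/N$ gives $|h(m_s)|\lesssim\delta$.

Second, a union bound over a $1/2$-net of the unit sphere, of size at most $5^N$, gives $\|g\|^2\le C\nu(N+r)\lesssim N$. The empirical variance of $h$ is at most its empirical second moment, so the first claim of (b) follows.

Third, there are at most $(2N)^k$ signed subsets of $[N]$ of size $k$. Simultaneously for all $k\ge1$, every corresponding signed sum of the $g_j$ is at most
$$\sqrt{2\nu k(r+k\log4N)}\le\sqrt{2\nu Nr}+k\lambda,\qquad\lambda=\sqrt{2\nu\log4N}.$$
Choosing the set where $|g_j|>\lambda$ yields
$$\frac1N\sum_j\big(|h(x_s^j)|-\lambda-1\big)_+\lesssim\delta.$$

Let $\bar h$ be $h$ clipped to $[-\lambda-1,\lambda+1]$. The last display bounds the effect of clipping on population averages. Under $\pi_{m_s}$, the variable $h-h(m_s)$ is $1$-subgaussian and $|h(m_s)|\le1$, so $\mathbb E_{\pi_{m_s}}|h-\bar h|\le1/N$. Applying (a) to $L\bar h/(\lambda+1)$, which is determined by $\mathcal G$, we get
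$$\frac1N\sum_jL(x_s^j)h(x_s^j)=\mathbb E_{\pi_{m_s}}[Lh]+\tilde O(\delta).$$
Replacing $h$ by $h-h(m_s)$ changes both sides by $\tilde O(\delta)$. By (1), the expectation then equals $-\langle a,f(m_s)\rangle$.

**Part (c).** The $\Delta_i$ are independent and centered, and by (4) they are $\nu/N$-subgaussian. This gives the bound on $\|\Delta\|_\infty$. We claim that, for all real coefficients $c_S$,
$$\Big\|\sum_Sc_S\prod_{i\in S}\Delta_i\Big\|_{L^r}^2\le\sum_S\gamma^{|S|}c_S^2,\qquad\gamma=C\nu r/N\lesssim\delta^2.\tag{5}$$

For one variable, Jensen's inequality lets us replace $\Delta_i$ by its difference with an independent copy. The odd moments of this difference vanish, and its even moments are at most those of a Gaussian of variance $C\nu/N$. Since $r$ is even, we may replace it by that Gaussian. For a standard Gaussian $Z$, hypercontractivity states that $\|c+c'Z\|_{L^r}^2\le c^2+(r-1)c'^2$. This proves (5) for one variable.

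In general, write the polynomial as $G_0+\Delta_nG_1$. The one-variable case and Minkowski's inequality bound its squared $L^r$ norm by $\|G_0\|_{L^r}^2+\gamma\|G_1\|_{L^r}^2$. Induction gives (5).

Now expand each coordinate of $F(b+\Pi\Delta)$ around $b$. Apply (5) to the terms of degree at least $p$, for $p=1,2$. By Markov's inequality, each such sum exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}$. There are at most $n^3$ coordinates. Since $256\gamma\le1$, summing the squares over coordinates and using Lemma 5 gives a bound $\lesssim(256\gamma)^p\lesssim\delta^{2p}$. ∎

## B Mathematical proofs

*Proof of Theorem 1.* Define the accumulated noise
$$z_s=m_s-\mu_0-\theta\sum_{u<s}f(m_u).$$
Let $\mathcal E$ be the intersection of all the high-probability events invoked below, over all $s,t\le T$, for both $v$ and $L$. There are polynomially many, so we can arrange that $\mathbb P(\mathcal E^c)\le1/N$.

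**Step 1: one generation.** Let $\mathcal F_s$ be the history through the birth of generation $s$, before its losses are observed. Put
$$\xi_s=m_{s+1}-\sum_j\omega_jx_s^j-\frac\theta N\sum_j\big(\ell_j-L(x_s^j)\big)(x_s^j-m_s).$$
Then $\mathbb E[\xi_s\mid\mathcal F_s]=0$. The observed losses are independent given $\mathcal F_s$, and the children are independent given those losses. Hence, for $\mathcal F_s$-measurable $a$,
$$\mathbb E[\langle a,\xi_s\rangle^2\mid\mathcal F_s]\le\frac CN\Big(\|a\|^2+\frac1N\sum_j\langle a,x_s^j-m_s\rangle^2\Big).\tag{6}$$
The term $\|a\|^2$ accounts for the inheritance coins.

By (3), there are numbers $|c_j|\le2\theta^2$ such that
$$z_{s+1}-z_s-\xi_s=-\theta\Big[\frac1N\sum_jL(x_s^j)(x_s^j-m_s)+f(m_s)\Big]+\frac1N\sum_jc_j(x_s^j-m_s).$$
So, whenever Lemma 7(b) holds for $a$,
$$|\langle a,z_{s+1}-z_s-\xi_s\rangle|\lesssim\delta^2\|a\|.\tag{7}$$

Each coordinate of $z_0+\sum_{u<s}\xi_u$ is a sum of at most $N(2T+1)$ martingale differences bounded by $2/N$. Apply Azuma's inequality to it, and apply (7) to the coordinate vectors. By (2), on $\mathcal E$,
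$$\max_{s\le T}\|z_s\|_\infty\lesssim\varepsilon.\tag{8}$$

**Step 2: fixed traits do not see the noise.** Fix $t\le T$, and let $F$ be $v$, $\nabla L$ or $\nabla^2L$. We show that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|F(\mu_t+\Pi z_t)-F(\mu_t)\|\big]\lesssim\varepsilon.\tag{9}$$

Put $b_s=\mu_t+\Pi z_s$ for $s\le t$. Lemma 7(c) at $s=0$ gives $F(b_0)=F(\mu_t)+\tilde O(\delta)$. For each $s<t$, use the window of $s$ to define
$$b_s^*=\mu_t+\Pi\Big(q-\mu_0-\theta\sum_{u<s_0}f(m_u)\Big).$$
This point is determined by $\mathcal G$, and it is also $\mathcal F_s$-measurable. For $s'\in\{s,s+1\}$, with $\Delta$ as in Lemma 7(c),
$$b_{s'}=b_s^*+\Pi\Delta+\zeta,\qquad\zeta=\Pi\Big(\mathbb E_0m_{s'}-q-\theta\sum_{s_0\le u<s'}f(m_u)\Big).$$
On $\mathcal E$ we have $\|\zeta\|\le1/N+\theta(W+1)\lesssim\delta$. By (8) and the bound on $\|\Delta\|_\infty$, the points $b_{s'}$, $b_s^*+\Pi\Delta$ and $b_s^*$ all lie in the convex set $\mathbb B$. Taylor's theorem and Lemma 5 give
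$$F(b_{s'})=F(b_s^*+\Pi\Delta)+DF(b_s^*+\Pi\Delta)\zeta+\tilde O(\delta^2).$$
Apply the second-order estimate of Lemma 7(c) to $F$, and the first-order estimate to $DF$. This yields
$$F(b_{s'})=F(b_s^*)+DF(b_s^*)(b_{s'}-b_s^*)+\tilde O(\delta^2).$$
Subtract the two cases, and apply (7) to each row of $DF(b_s^*)\Pi$. By Lemma 5, the squared norms of these rows sum to $\tilde O(1)$. Thus, on $\mathcal E$,
$$F(b_{s+1})-F(b_s)=DF(b_s^*)\Pi\xi_s+\tilde O(\delta^2).\tag{10}$$

Let $E_s\in\mathcal F_s$ be the event that $b_s^*\in\mathbb B$ and that the first bound of Lemma 7(b) holds for all these rows. It contains $\mathcal E$. The sum
$$\sum_{s<t}\mathbf 1_{E_s}DF(b_s^*)\Pi\xi_s$$
has orthogonal increments, so by (6) its expected squared norm is $\lesssim T/N$. Summing (10) and using (2) proves (9).

**Step 3: the remaining error.** Put
$$p_s=\mu_s+\Pi z_s,\qquad d_s=m_s-\mu_s-z_s=\theta\sum_{u<s}\big(f(m_u)-f(\mu_u)\big),$$
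$$\eta_s=\|z_s\|_\infty+\sum_{k=1}^2\|\nabla^kL(p_s)-\nabla^kL(\mu_s)\|,\qquad H=\theta\sum_{s<T}\eta_s.$$
By (8) and (9), $\mathbb E[\mathbf 1_{\mathcal E}H]\lesssim\varepsilon$. The Jacobian of $f$ is
$$Df(b)=2\operatorname{diag}\big(b_i\partial_iL(b)\big)-\operatorname{diag}(1-b_i^2)\,\nabla^2L(b).\tag{11}$$
For $b,b'\in\mathbb B$, Lemma 5 therefore gives $\|Df(b)\|_{\rm op}\lesssim1$ and
$$\|f(b)-f(b')\|+\|Df(b)-Df(b')\|_{\rm op}\lesssim\|b-b'\|_\infty+\sum_{k=1}^2\|\nabla^kL(b)-\nabla^kL(b')\|\lesssim\|b-b'\|.\tag{12}$$

Work on $\mathcal E$, where $p_s\in\mathbb B$ and $\eta_s\lesssim1$. We have
$$\|m_s-p_s-d_s\|=\|(I-\Pi)z_s\|\le\sqrt{|J|}\,\|z_s\|_\infty.\tag{13}$$
If $\|d_s\|\le1/16$, then $m_s\in\mathbb B$ as well. Expand $f(m_s)$ around $p_s$, and use (12) to pass from $p_s$ to $\mu_s$. Together with (13), this gives
$$d_{s+1}=(I+\theta Df(\mu_s))\,d_s+\theta\,\tilde O(\eta_s+\|d_s\|^2).$$
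Since $d_0=0$, the definition of $A$ yields a deterministic number $K_1$, with $8\le K_1\lesssim1$, such that
$$\|d_t\|\le K_1\Big(H+\max_{s<t}\|d_s\|^2\Big)$$
as long as all earlier $\|d_s\|$ are at most $1/16$.

Suppose that $H\le1/(4K_1^2)$. By induction, $\|d_t\|\le2K_1H\le1/16$ for all $t\le T$. Lemma 7(a) compares the population average with $v(m_t)$. Lemma 5, (8) and (13) compare $v(m_t)$ with $v(p_t)$. We obtain
$$\Big|\frac1N\sum_jv(x_t^j)-v(\mu_t)\Big|\lesssim\varepsilon+H+|v(p_t)-v(\mu_t)|.$$
If $H>1/(4K_1^2)$, the same inequality holds because its left side is at most $2\lesssim H$. Take expectations on $\mathcal E$, use (9), and add $2/N$ for $\mathcal E^c$. This proves the stated bound. The total variation claim follows from exchangeability of the individuals, since the bound is uniform in $v$. ∎

*Proof of Proposition 2.* Put $s_i=\sqrt{1-\mu_i^2}$ and $\|h\|_\mu^2=\sum_ih_i^2/s_i^2$. By (11), the matrix of $Df(\mu)$ in orthonormal coordinates for this norm is
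$$2\operatorname{diag}(\mu_i\partial_iL)-(s_is_j\partial_i\partial_jL)_{ij}.$$
The first term has operator norm at most $1$. The off-diagonal entries of the second are the degree-two Fourier coefficients of $L$ under $\pi_\mu$, and its diagonal is zero. Its Frobenius norm is therefore at most $1$.

Also, $|f_i|\le(1-\mu_i^2)/2$ implies $1-\mu_{t+1,i}^2\ge(1-\theta)(1-\mu_{t,i}^2)$. One step thus expands perturbations by at most $(1+2\theta)(1-\theta)^{-1/2}$ in these norms. Finally,
$$\|h\|\le\|h\|_{\mu_t}\le\sqrt{4/3}\,(1-\theta)^{-t/2}\|h\|.$$
Hence $A\le\sqrt{4/3}\,(1+2\theta)^T(1-\theta)^{-T/2}\le e^{3\tau}$. ∎

*Proof of Proposition 3.* (a) The gradient $\nabla L(0)$ is a positive multiple of $g$. Fix the algorithm's random choices. Each evaluation returns one bit, so there are at most $2^k$ possible outputs. For each unit vector $a$, Hoeffding's inequality gives $\mathbb P(\langle a,g\rangle\ge\sqrt n/2)\le e^{-n/8}$. A union bound finishes the proof.

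(b) Take
$$L_\pm(x)=\tfrac12-\tfrac14x_1x_2\mp\tfrac\eta4(x_1+x_2)\in[\tfrac18,\tfrac34].$$
Under $L_+$, both coordinates of $\mu_t$ equal a number $u_t$ with $u_{t+1}=u_t+\theta(1-u_t^2)(u_t+\eta)/4$. This sequence increases, and $u_t+\eta$ grows by a factor of at least $1+3\theta/16$ while $u_t\le1/2$. So $u_T\ge1/2$ for some $T$ with $\tau=O(\log(1/\eta))$. Under $L_-$ the signs are reversed. Proposition 2 gives $\tau A\le\eta^{-O(1)}$.

The two target distributions are at total variation distance at least $1/2$, so the algorithm's two output laws must be at distance at least $1/4$. Each Bernoulli evaluation contributes $O(\eta^2)$ to their relative entropy. Pinsker's inequality gives the lower bound. ∎

*Proof of Theorem 4.* We may assume $d\sigma^2\le1$, since otherwise the bound is trivial. Let $B_i$ be the columns of $B$ and put $\beta=\sigma^3/(2S)$. Then $\sum_i\|B_i\|^2\le d\sigma^2$. Take $T=\lfloor S/(\theta\sigma^2)\rfloor$, so that $\tau\le S/\sigma^2$.

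The derivative $\partial_iL(\mu)$ is the mean of $B_i^{\mathsf T}\nabla R(Y)$ under $\pi_\mu$, with $x_i$ replaced by a uniform variable on $[-1,1]$. For $i\ne j$, the derivative $\partial_i\partial_jL(\mu)$ is likewise the mean of $B_i^{\mathsf T}\nabla^2R(Y)B_j$, with both coordinates replaced. Each replacement moves $Y$ by at most $2\beta$. With $g=\mathbb E_{\pi_\mu}\nabla R(Y)$ and $Q=\mathbb E_{\pi_\mu}\nabla^2R(Y)$, it follows that
$$|\partial_iL|\le\beta,\qquad|\partial_iL-B_i^{\mathsf T}g|\le2\beta\|B_i\|,\qquad|\partial_i\partial_jL-B_i^{\mathsf T}QB_j|\le4\beta\|B_i\|\|B_j\|\quad(i\neq j).$$
By (11),
$$\|Df\|_{\rm op}\le2\beta+\sigma^2+\beta^2+4\beta d\sigma^2\le C\sigma^2,$$
so $A\le e^{CS}$. Moreover $\|\mu_t\|_\infty\le\tau\beta\le\sigma/2$.

Put $\bar y_t=y_0+B\mu_t$. Under $\pi_{\mu_t}$ we have $\mathbb E\|Y-\bar y_t\|\le\sigma\sqrt d$, and hence $\|g-\nabla R(\bar y_t)\|\le\sigma\sqrt d$. Multiplying (1) by $B$ and using the estimates above gives
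$$\big\|\bar y_{t+1}-\bar y_t+\theta BB^{\mathsf T}\nabla R(\bar y_t)\big\|\le C\theta\sigma^3\sqrt d.$$
The map $BB^{\mathsf T}\nabla R$ is $\sigma^2$-Lipschitz, so the discrete Gronwall inequality yields $\|\bar y_t-y_t\|\le Ce^S\sigma\sqrt d$.

The trait $v(x)=\min\{1,\|Y(x)-y_t\|\}$ therefore has $v(\mu_t)\le Ce^S\sigma\sqrt d$. Applying Theorem 1 to it, with $\tau\le S/\sigma^2$ and $A\le e^{CS}$, completes the proof. ∎
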